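\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Distributed Learning with Infinite-Variance Gradient Noise: Polynomial Escape from Saddle-Points and the Moment Threshold $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vlaski and Sayed showed that the diffusion strategy with step-size $\mu$ reaches an approximately second-order stationary point in $O(\mu^{-3})$ iterations, when the gradient noise has bounded fourth moments and a H\"older continuous covariance. We determine how many moments such a guarantee requires. A bounded moment of any order $\alpha\in(3/2,2]$ suffices, so the variance may be infinite, and no continuity of the noise is needed. The unmodified recursion attains gradient norm below $\epsilon$ and Hessian eigenvalues above $-\tau$ in
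$\widetilde O(\epsilon^{-2\alpha/(\alpha-1)}+\tau^{-(7\alpha-6)/(2\alpha-3)})$
iterations, independently of the dimension. For the usual choice $\tau=\sqrt\epsilon$, this is optimal over all constant step-sizes up to logarithmic factors. For $\alpha\le3/2$ there is no finite dimension-free bound, and for $\alpha<3/2$ escape can take exponentially long in one dimension. Under the original assumptions, the bound $O(\mu^{-3})$ improves to $O(\mu^{-2})$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} network of $N$ agents, in which agent $k$ holds a possibly non-convex cost $J_k:\R^M\to\R$, cooperates to solve
\begin{equation}
\min_w J(w),\qquad J(w)\triangleq\sum_{k=1}^Np_kJ_k(w).
\end{equation}
The weights $p_k$ are determined by the network, as described in Assumption~\ref{as:graph}. The agents observe noisy gradients and run the diffusion strategy with a constant step-size $\mu$:
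\begin{subequations}\label{eq:diffusion}
\begin{align}
\phi_{k,i}&=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\\
w_{k,i}&=\sum_{\ell=1}^Na_{\ell k}\,\phi_{\ell,i}.
\end{align}
\end{subequations}
Here $s_{k,i}$ is the gradient noise. For $N=1$, this is stochastic gradient descent (SGD).

Vlaski and Sayed~\cite[Theorem 2]{VS2} showed that the gradient noise alone carries the network past strict saddle-points. Fix $\tau>0$ and $\pi\in(0,1)$, and let $\mu$ be sufficiently small. With probability $1-\pi$, the network centroid $w_{c,i}$ then reaches a point with $\|\nabla J\|^2\le O(\mu)$ and $\lambda_{\min}(\nabla^2J)>-\tau$ within
\begin{equation}\label{eq:old}
\frac{J(w_{c,0})-J^o}{\mu^2c_2\pi}\;i^s,\qquad i^s=O\Big(\frac1{\mu\tau}\Big),
\end{equation}
iterations, where $J^o$ is a lower bound on $J$ and $c_2$ is a constant. One aim of that work was to ask less of the noise than earlier analyses did. It replaced almost-sure and sub-Gaussian bounds by a bound on the fourth moment.

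This paper finds the limit of that relaxation. The order $4$ can be lowered to any number above $3/2$, and no further. We also determine the resulting number of iterations.

\subsection{Related Works}
Asymptotic avoidance of unstable points under a first-moment excitation condition goes back to~\cite{Pemantle,BD}. Finite-time guarantees for SGD were obtained with injected noise in~\cite{Ge}, and with alternating step-sizes and noise along the direction of most negative curvature in~\cite{Dan}. For $\tau=\sqrt\epsilon$, perturbed SGD needs $\widetilde O(\epsilon^{-4})$ iterations under sub-Gaussian noise and Lipschitz stochastic gradients, and $\widetilde O(M\epsilon^{-4})$ without the Lipschitz condition~\cite{Jin}. With Lipschitz stochastic gradients, bounded dispersive noise and an averaged output, SGD needs $\widetilde O(\epsilon^{-3.5}+\tau^{-7})$ iterations~\cite{Fang}.

The analysis of~\cite{VS1,VS2} was extended to relative noise bounds for a single agent in~\cite{VS3}, and to linear speedup in~\cite{VS4}. Both extensions use fourth moments. Other decentralized methods change the recursion, through perturbed gradient tracking~\cite{Tziotis} or through perturbations and variance reduction~\cite{Xian}. The latter attains $\widetilde O(\epsilon^{-3})$.

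A second line of work, motivated by measurements such as~\cite{Simsekli}, assumes only a moment of order $\alpha\in(1,2]$. Clipped SGD then finds a point of gradient norm $\epsilon$ in $O(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ iterations~\cite{Zhang}. For SGD without clipping, \cite{FHL} obtains $O(\epsilon^{-2\alpha/(\alpha-1)})$ under H\"older smoothness or with mini-batches. This is also the first term of our bound, and we do not claim that exponent as new. These results do not exclude saddle-points. To our knowledge, no finite-time second-order guarantee was available for~\eqref{eq:diffusion} under infinite variance, even for $N=1$. State-dependent noise that vanishes at a saddle-point is known to be able to trap SGD~\cite{Ziyin}. In our counterexamples the noise excites the unstable direction at every iteration.

We make three contributions. First, we prove a dimension-free second-order guarantee for every $\alpha\in(3/2,2]$, without conditions on covariances (Theorem~\ref{th:main}). Our assumptions are implied by those of~\cite{VS2}, and under those assumptions we remove the factor $i^s/\pi$ from~\eqref{eq:old} (Corollary~\ref{cor:old}). Second, we show that the guarantee fails for $\alpha\le3/2$ (Theorems~\ref{th:one} and~\ref{th:lower}). Third, we prove a lower bound that matches the dependence on $\tau$ up to logarithms (Theorem~\ref{th:lower}). At $\alpha=2$ it equals $\tau^{-8}$, so the rate $\tau^{-7}$ of~\cite{Fang} cannot hold for the iterates of SGD under our assumptions. Table~\ref{tab} compares the results.

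\begin{table}[h]\centering
\begin{tabular}{@{}lllll@{}}\toprule
&Setting&Gradient noise&Change to the recursion&Iterations\\\midrule
\cite{Jin}&centralized&sub-Gaussian&Gaussian perturbations&$\widetilde O(M\epsilon^{-4})$\\
\cite{Fang}&centralized&bounded, Lipschitz, dispersive&averaged output&$\widetilde O(\epsilon^{-3.5})$\\
\cite{Xian}&decentralized&light-tailed, Lipschitz&variance reduction, perturbations&$\widetilde O(\epsilon^{-3})$\\
\cite{VS2}&decentralized&4th moment, H\"older covariance&none&$O(\epsilon^{-6})$, $\tau$ fixed\\
\textbf{This work}&decentralized&moment $\alpha\in(3/2,2]$&none&$\widetilde\Theta(\epsilon^{-(7\alpha-6)/(4\alpha-6)})$\\
\textbf{This work}&decentralized&moment $\alpha\le3/2$&none&no dimension-free bound\\\bottomrule
\end{tabular}
\medskip
\caption{Second-order guarantees, with $\tau=\sqrt\epsilon$ unless stated otherwise.}\label{tab}
\end{table}

\section{Setting and Preliminaries}
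\subsection{Modeling Conditions}
Throughout, $\alpha\in(1,2]$, and $q\triangleq\alpha/(\alpha-1)\ge2$ is the conjugate exponent. The iterates and the noise are adapted to a filtration $(\F_i)$.

\begin{assumption}[\textbf{Network}]\label{as:graph}
The matrix $A=[a_{\ell k}]$ is nonnegative and primitive, and its columns sum to one. The vector $p$ is its Perron vector: $Ap=p$, $\one^\T p=1$ and $p_k>0$.
\end{assumption}

\begin{assumption}[\textbf{Costs}]\label{as:cost}
Each $\nabla J_k$ is $\delta$-Lipschitz, and $\|\nabla J_k(w)-\nabla J_\ell(w)\|\le G$ for all $k,\ell,w$. The aggregate cost satisfies $J\ge J^o$ and has a $\rho$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}[\textbf{Gradient noise}]\label{as:noise}
For all $k$ and $i$, we have $\E[s_{k,i}\mid\F_{i-1}]=0$ and $\E[\|s_{k,i}\|^\alpha\mid\F_{i-1}]\le\sigma^\alpha$.
\end{assumption}

The noise may depend on the whole past and may be correlated across agents. We denote the centroid, the disagreement and the aggregate noise by
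\[
x_i\triangleq w_{c,i}=\sum_kp_kw_{k,i},\qquad D_i\triangleq\max_k\|w_{k,i}-x_i\|,\qquad s_i\triangleq\sum_kp_ks_{k,i}.
\]
By Jensen's inequality, $s_i$ also satisfies Assumption~\ref{as:noise}. The initial iterates are deterministic, and $\Delta$ is an upper bound on both $J(x_0)-J^o$ and $D_0$.

\begin{definition}[\textbf{Sets}]
For $\epsilon,\tau\in(0,1]$, let
\begin{align*}
\cG&\triangleq\{w:\|\nabla J(w)\|\ge\epsilon\},\\
\cH&\triangleq\{w:\|\nabla J(w)\|<\epsilon,\ \lambda_{\min}(\nabla^2J(w))\le-\tau\},\\
\cM&\triangleq\{w:\|\nabla J(w)\|<\epsilon,\ \lambda_{\min}(\nabla^2J(w))>-\tau\}.
\end{align*}
\end{definition}
The sets of~\cite{VS2} correspond to the choice
\begin{equation}\label{eq:oldeps}
\epsilon^2=\mu\frac{c_2}{c_1}\Big(1+\frac1\pi\Big),\qquad c_1=\frac{1-2\mu\delta}2,\qquad c_2=\frac{\delta\sigma^2}2.
\end{equation}

\begin{assumption}[\textbf{Excitation near strict saddle-points}]\label{as:excite}
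There are $\sigma_\ell,r_*>0$ with the following property. Whenever all $w_{k,i}$ lie within distance $r_*\tau$ of a common point of $\cH$, the smallest eigenvalue of $\nabla^2J(x_i)$ has an $\F_i$-measurable unit eigenvector $v_i$ such that
\[
\E\big[\,|v_i^\T s_{i+1}|\mid\F_i\big]\ge\sigma_\ell.
\]
\end{assumption}

These conditions, with $\alpha=2$, follow from those of~\cite{VS2}. Only Assumption~\ref{as:excite} needs an argument. In~\cite{VS2}, the fourth moment of $s_{i+1}$ is at most $\sigma^4$, and its covariance is H\"older continuous in the iterates. When all agents are at $a\in\cH$, this covariance is at least some $\varsigma^2>0$ on the negative eigenspace of $\nabla^2J(a)$.

Suppose all agents are within $r_*\tau$ of $a$, with $\rho r_*\le1/2$. Let $(\lambda,v)$ be a bottom eigenpair of $\nabla^2J(x_i)$. Then $\lambda\le-\tau/2$ and $\|(\nabla^2J(a)-\lambda I)v\|\le\rho r_*\tau$. Hence $v$ is within $2\rho r_*$ of the negative eigenspace at $a$. For a small $r_*$ that does not depend on $\tau$, the variable $Y=v^\T s_{i+1}$ therefore has conditional variance at least $\varsigma^2/2$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ then gives Assumption~\ref{as:excite} with $\sigma_\ell=(\varsigma^2/2)^{3/2}/\sigma^2$.

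Without loss of generality, $\rho\ge1$ and $\sigma_\ell\le\sigma$. The letters $c,C,\mu_0$ denote positive constants that may change from line to line. They may depend on $\alpha,A,\delta,\rho,G,\sigma,\sigma_\ell,r_*,\Delta$. They do not depend on $M,\mu,\epsilon,\tau$, on time, or on any other feature of the costs and the noise.

\subsection{Preliminary Results}
Averaging~\eqref{eq:diffusion} with the weights $p_k$ gives the centroid recursion used in~\cite{VS1}:
\begin{equation}\label{eq:centroid}
x_{i+1}=x_i-\mu\nabla J(x_i)-\mu d_i-\mu s_{i+1},\qquad\|d_i\|\le\delta D_i,
\end{equation}
where $d_i\triangleq\sum_kp_k(\nabla J_k(w_{k,i})-\nabla J_k(x_i))$. The first lemma adapts the agreement and descent estimates of~\cite{VS1} to moments of order $\alpha$. Since $\E J(x_i)$ may be infinite, descent is counted only on sublevel sets of $\bar J\triangleq1+J-J^o$.

\begin{lemma}[\textbf{Agreement and total descent}]\label{lem:basic}
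Under Assumptions~\ref{as:graph}--\ref{as:noise}, there is $\lambda_A<1$, depending only on $A$, such that for $\mu\le\mu_0$, $j\le i$, $n\ge0$ and $L\ge1$,
\begin{align}
\big(\E[D_i^\alpha\mid\F_j]\big)^{1/\alpha}&\le C(\lambda_A^{i-j}D_j+\mu),\label{eq:agree}\\
\Pr\{\bar J(x_n)>L\}&\le C(1+n\mu^\alpha)/\sqrt L,\label{eq:level}\\
\sum_{i<n}\E\big[\mu\|\nabla J(x_i)\|^2\,\one\{\bar J(x_i)\le L\}\big]&\le C(1+n\mu^\alpha)\sqrt L.\label{eq:budget}
\end{align}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:basic}.\end{IEEEproof}

The second lemma bounds a sum of $m$ noise terms from above and from below. The two bounds have orders $m^{1/\alpha}$ and $m^{1/2}$, and the gap between them governs the escape from saddle-points. Part (a) is the inequality of von Bahr and Esseen~\cite{vBE} in Euclidean space.

\begin{lemma}[\textbf{Accumulated noise}]\label{lem:mart}
Let $\xi_1,\dots,\xi_m$ be martingale differences in $\R^M$, and let $S_j=\xi_1+\dots+\xi_j$.
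\begin{enumerate}
\item[(a)] $\E\|S_m\|^\alpha\le C\sum_j\E\|\xi_j\|^\alpha$, with $C$ an absolute constant.
\item[(b)] Suppose that, for each $j$, we have $\E[\|\xi_j\|^\alpha\mid\F_{j-1}]\le a^\alpha$ almost surely, and $\E[\|\xi_j\|\mid\F_{j-1}]\ge a'>0$ with probability at least $1/2$. Then $\E\|S_m\|\ge c\sqrt m$, where $c>0$ depends only on $\alpha,a,a'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:mart}.\end{IEEEproof}

\section{Escape from Saddle-Points}
We first describe informally what changes when the variance is infinite. Near a saddle-point of curvature $-\tau$, the excitation spreads the iterate over a distance $\sqrt{\mu/\tau}$. At that distance the repelling gradient has size $g=\sqrt{\mu\tau}$. Zero-mean noise can cancel this gradient at almost every iteration, and restore its mean by a rare jump in the opposite direction. A jump of size $g^{1-q}$ with probability $g^q$ has mean $g$ and a moment of order $\alpha$ equal to one. The iterate can therefore be held for about $(\mu\tau)^{-q/2}$ iterations, instead of $1/(\mu\tau)$.

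The noise can also move the iterate by a distance of order one about every $\mu^{-\alpha}$ iterations, and such a move can undo all earlier progress. Escape comes first when $q/2<\alpha$, that is, when $\alpha>3/2$.

The next theorem shows that no admissible noise delays descent by much more than this. Let
\begin{equation}\label{eq:scales}
\Lambda\triangleq\log\frac1\mu,\qquad h\triangleq\Big\lceil\frac{4\Lambda}{\mu\tau}\Big\rceil,\qquad n_{\cH}\triangleq\frac{\Lambda^4}{\tau^3(\mu\tau)^{q/2}}.
\end{equation}

\begin{theorem}[\textbf{Descent from strict saddle-points}]\label{th:escape}
Let Assumptions~\ref{as:graph}--\ref{as:excite} hold with $\alpha\in(3/2,2]$. There are constants $c,c_0,\mu_0>0$ such that, if $\mu\le\mu_0$ and
\begin{equation}\label{eq:local}
\Lambda^4(\mu/\tau)^\alpha\le c_0(\mu\tau)^{q/2},
\end{equation}
then on the event $\{x_i\in\cH,\ D_i\le\sqrt\mu\}$,
\begin{equation}\label{eq:escape}
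\frac1h\sum_{j=i}^{i+h-1}\E\Big[\mu\|\nabla J(x_j)\|^2\,\one\{\|x_j-x_i\|\le1\}\Bigm|\F_i\Big]\ge\frac c{n_{\cH}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:escape}.\end{IEEEproof}

The mean-square argument of~\cite{VS2} is unavailable here. Escape within $h$ iterations can also be a rare event, so it cannot be established with high probability. We show instead that a discounted sum of the noise takes nearly the same value on all trajectories that stay near the saddle-point. By Lemma~\ref{lem:mart}(b) this sum must fluctuate, so the fluctuation comes from trajectories that leave. H\"older's inequality then shows that these have probability at least $c(\mu\tau)^{q/2-1}$.

Comparing two trajectories, and converting displacement into descent, are ideas from~\cite{Jin}. We solve the comparison recursion forward and backward in time, as in the Lyapunov--Perron construction of stable manifolds. The two trajectories need not share their noise, which is why no continuity of the noise is required.

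\section{Main Result}
Lemma~\ref{lem:basic} limits the total descent. An iteration in $\cG$ uses at least $\mu\epsilon^2$ of it, and by Theorem~\ref{th:escape} an iteration in $\cH$ uses $c/n_{\cH}$ on average. Most iterations must therefore be spent in $\cM$.

\begin{theorem}[\textbf{Second-order guarantee}]\label{th:main}
Let Assumptions~\ref{as:graph}--\ref{as:excite} hold with $\alpha\in(3/2,2]$, and fix $\pi\in(0,1)$ and $T\ge1$. There are constants $C_\star,\mu_0$, depending also on $\pi$ and $T$, with the following property. If $\mu\le\mu_0$ and the integer $n$ satisfies
\begin{equation}\label{eq:window}
C_\star\left(\frac1{\mu\epsilon^2}+\frac{\log^4(1/\mu)}{\tau^3(\mu\tau)^{q/2}}\right)\le n\le\frac T{\mu^\alpha},
\end{equation}
then
\begin{equation}\label{eq:main}
\frac1n\sum_{i=0}^{n-1}\Pr\big\{w_{c,i}\in\cM\ \text{and}\ D_i\le\sqrt\mu\big\}\ge1-\pi.
\end{equation}
In particular, $\Pr\{w_{c,i^o}\in\cM\}\ge1-\pi$ for some $i^o<n$, and the same holds for an index drawn uniformly from $\{0,\dots,n-1\}$.
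\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:main}.\end{IEEEproof}

\begin{corollary}[\textbf{Iteration complexity}]\label{cor:rate}
Let $\kappa\triangleq(7\alpha-6)/(2\alpha-3)$. Under the assumptions of Theorem~\ref{th:main}, there is a step-size for which~\eqref{eq:main} holds with
\[
n\le C\big(\epsilon^{-2\alpha/(\alpha-1)}+\tau^{-\kappa}\log^{C}(2/\tau)\big),
\]
where $C$ depends also on $\pi$. For $\tau=\sqrt\epsilon$, this is $\widetilde O(\epsilon^{-\kappa/2})$.
\end{corollary}
\begin{IEEEproof}
Since $\alpha>q/2$, condition~\eqref{eq:window} holds with $T=1$, $n=\lfloor\mu^{-\alpha}\rfloor$ and
\[
\mu=c\min\Big\{\epsilon^{2/(\alpha-1)},\ \big(\tau^{3+q/2}/\log^4(2/\tau)\big)^{1/(\alpha-q/2)}\Big\}
\]
for small $c$. We have $\alpha(3+q/2)/(\alpha-q/2)=\kappa$. Finally, $\kappa/2\ge2\alpha/(\alpha-1)$, because
$(7\alpha-6)(\alpha-1)-4\alpha(2\alpha-3)=(2-\alpha)(\alpha+3)\ge0$.
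\end{IEEEproof}

\begin{corollary}[\textbf{Finite variance}]\label{cor:old}
Let Assumptions~\ref{as:graph}--\ref{as:excite} hold with $\alpha=2$, as they do under the assumptions of~\cite{VS2}. Let $\epsilon$ be given by~\eqref{eq:oldeps}. For all sufficiently small $\mu$, and $\tau\ge C\mu^{1/4}\log(1/\mu)$, we have $\Pr\{w_{c,i^o}\in\cM\}\ge1-\pi$ for some
\[
i^o\le\frac{J(w_{c,0})-J^o}{\mu^2c_2}.
\]
Here $C$ and the bound on $\mu$ depend also on $\pi$ and $J(w_{c,0})-J^o$.
\end{corollary}
\begin{IEEEproof}Appendix~\ref{ap:main}.\end{IEEEproof}

Corollary~\ref{cor:old} has the same target set and confidence level as~\eqref{eq:old}. Its bound is smaller by the factor $i^s/\pi$, and it allows $\tau$ to shrink with $\mu$.

\section{Examples and Lower Bounds}
The examples use one agent, and the law of the noise depends only on the current iterate. They extend to any network by giving all agents the same cost, initial point and noise. The guarantee of Theorem~\ref{th:main} is uniform over all admissible problems, and the examples are accordingly allowed to depend on $\mu$.

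Let $\psi$ be a smooth function of period $4$ with $\psi(w)=-w^2/2$ on $[-1,1]$. In the first example, each rare jump lands next to another maximum of $\psi$.

\begin{theorem}[\textbf{Exponential trapping}]\label{th:one}
Let $\alpha<3/2$, $\mu\le1/2$, $J=\psi$ and $x_0=0$. There is a noise law that satisfies Assumption~\ref{as:noise} with $\sigma=7$, and has $\E|s|\ge1$ at every point, such that for all $n$,
\[
\Pr\{J''(x_i)=-1\ \text{for all }i\le n\}\ge1-2n\exp\big(-\tfrac12\mu^{2\alpha-3}\big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\xi\in[-2,2)$ be the current iterate modulo $4$, let $\omega$ be a uniform random sign, and let $W=\mu^{\alpha-1}$. If $|\xi|>W$, set $s=\omega$. Otherwise draw an independent Bernoulli variable $z$ of mean $\mu|\xi|/2$, and set
\[
s=\omega+2\xi-(4/\mu)\sgn(\xi)\,z.
\]
The last two terms together have mean zero. Hence $\E s=0$, and $\E|s|\ge1$ by Jensen's inequality. The last term has moment of order $\alpha$ at most $(4/\mu)^\alpha\mu W\le4^\alpha$, so $\sigma=7$ is admissible.

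As long as $|\xi_i|\le W$, we have $\xi_{i+1}=(1-\mu)\xi_i-\mu\omega_{i+1}$. The solution of this linear recursion is a weighted sum of signs whose squared weights add up to at most $\mu$. By Hoeffding's inequality, it leaves $[-W,W]$ at a given time with probability at most $2e^{-W^2/(2\mu)}$. A union bound completes the proof.
\end{IEEEproof}

The second example covers the endpoint $\alpha=3/2$ and identifies the dependence on $\tau$. It contains a long sequence of saddle-points, in the spirit of~\cite{Du}. It also uses noise in fresh coordinates to raise the cost, a device from~\cite{DS}.

\begin{theorem}[\textbf{Lower bound for every step-size}]\label{th:lower}
Fix $\alpha\in(1,2]$ and $\eta\in(0,1)$. Let $\mu>0$, $\tau\in(0,1]$ and the integer $n\ge1$ satisfy one of the following conditions:
\begin{enumerate}
\item[(i)] $n\le\tau^{-3}(\mu\tau)^{-q/2}$;
\item[(ii)] $\alpha>3/2$ and $n\le\tau^{-\kappa}$;
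\item[(iii)] $\alpha\le3/2$, with $n$ arbitrary.
\end{enumerate}
Then there is a problem, in some finite dimension, that satisfies Assumptions~\ref{as:graph}--\ref{as:excite} for every $\epsilon$, with $\delta,\rho,\sigma,\sigma_\ell,r_*,\Delta$ depending only on $\alpha$ and $\eta$, and for which
\[
\Pr\big\{\lambda_{\min}(\nabla^2J(x_i))\le-\tau\ \text{for all }i\le n\big\}\ge1-\eta.
\]
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:lower}.\end{IEEEproof}

By (i), the second term in~\eqref{eq:window} is necessary for each step-size, up to its logarithmic factor. By (ii), no constant step-size improves the exponent $\kappa$, so Corollary~\ref{cor:rate} is tight up to logarithms when $\tau\le\sqrt\epsilon$. By (iii), the restriction $\alpha>3/2$ cannot be removed.

These lower bounds concern recursion~\eqref{eq:diffusion}, and do not cover methods that clip or normalize the gradients. We have not optimized the logarithms or the dependence on $A$ and $\pi$.

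\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{ap:basic}
\emph{Agreement.} For an $N\times M$ matrix $X$, let $\|X\|_\infty$ be the largest Euclidean norm of a row. The matrix $E=A^\T-\one p^\T$ satisfies $E\one=0$, and its spectral radius is smaller than some $\lambda_0<1$. The norm $|X|=\sum_{m\ge0}\lambda_0^{-m}\|E^mX\|_\infty$ satisfies $|EX|\le\lambda_0|X|$. It is equivalent to $\|X\|_\infty$, with constants that depend only on $A$.

Let $X_i$ have rows $w_{k,i}-x_i$. Then $X_i=E(X_{i-1}-\mu U_i)$, where $U_i$ has rows $\nabla J_k(w_{k,i-1})-\nabla J(x_{i-1})+s_{k,i}$. Row $k$ of $U_i$ has norm at most $\delta D_{i-1}+G+\|s_{k,i}\|$. Thus
\[
|X_i|\le(\lambda_0+C\mu)|X_{i-1}|+C\mu\big(G+\max_k\|s_{k,i}\|\big).
\]
For small $\mu$, the first factor is at most $\lambda_A=(1+\lambda_0)/2$. Iterating and applying Minkowski's inequality gives~\eqref{eq:agree}.

\emph{A moment inequality.} Let $F\ge0$ have a Lipschitz gradient. We claim that for every point $y$ and every zero-mean random vector $u$,
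\begin{equation}\label{eq:power}
\E F(y+u)^{\alpha/2}\le F(y)^{\alpha/2}+C\,\E\|u\|^\alpha,
\end{equation}
where $C$ depends only on the Lipschitz constant. Put $m=F(y)^{1/2}$, so that $\|\nabla F(y)\|\le Cm$. Let $a=\frac\alpha2m^{\alpha-2}\nabla F(y)$, with $a=0$ if $m=0$. It suffices to show that
\[
F(y+u)^{\alpha/2}\le F(y)^{\alpha/2}+a^\T u+C\|u\|^\alpha.
\]
If $\|u\|\le m$, this follows from the quadratic upper bound on $F$, the concavity of $z\mapsto z^{\alpha/2}$, and $m^{\alpha-2}\|u\|^2\le\|u\|^\alpha$. If $\|u\|>m$, it follows from $F(y+u)\le C\|u\|^2$ and $|a^\T u|\le C\|u\|^\alpha$.

\emph{Descent.} Write $g_i=\nabla J(x_i)$ and $y_i=x_i-\mu g_i-\mu d_i$. For $\mu\delta\le1$,
\[
\bar J(y_i)\le\Big(\bar J(x_i)-\frac\mu2\|g_i\|^2\Big)+\frac\mu2\|d_i\|^2.
\]
The bracket is positive because $\|g_i\|^2\le2\delta(J(x_i)-J^o)$. Apply~\eqref{eq:power} to $\bar J$ at $y_i$, and then use the subadditivity and concavity of $z^{\alpha/2}$. This gives
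\[
\E[\bar J(x_{i+1})^{\alpha/2}\mid\F_i]\le\bar J(x_i)^{\alpha/2}-\frac\mu4\bar J(x_i)^{\alpha/2-1}\|g_i\|^2+\|d_i\|^\alpha+C\mu^\alpha.
\]
By~\eqref{eq:agree}, $\sum_{i<n}\E\|d_i\|^\alpha\le C(1+n\mu^\alpha)$. Summing over $i$ yields
\[
\E\bar J(x_n)^{\alpha/2}+\frac\mu4\sum_{i<n}\E\big[\bar J(x_i)^{\alpha/2-1}\|g_i\|^2\big]\le C(1+n\mu^\alpha).
\]
Since $\alpha/2\ge1/2$ and $\bar J\ge1$, both~\eqref{eq:level} and~\eqref{eq:budget} follow.

\section{Proof of Lemma~\ref{lem:mart}}\label{ap:mart}
Part (a) follows by applying~\eqref{eq:power} conditionally, with $F=\|\cdot\|^2$, at each step.

For (b), let $E_j$ be the event $\{\E[\|\xi_j\|\mid\F_{j-1}]\ge a'\}$. On $E_j$, H\"older's inequality gives
$a'\le a'/2+a\Pr\{\|\xi_j\|\ge a'/2\mid\F_{j-1}\}^{1/q}$.
Hence $\E[\min(\|\xi_j\|^2,1)\mid\F_{j-1}]\ge c$ on $E_j$.

The function $\varphi(z)=(\|z\|^2+m)^{1/2}$ is convex and $1$-Lipschitz, and $\nabla^2\varphi\succeq m\varphi^{-3}I$. The remainder $\varphi(z+u)-\varphi(z)-\nabla\varphi(z)^\T u$ is nonnegative and nondecreasing along rays in $u$. For $\|z\|\le\sqrt m$ it is therefore at least $c\min(\|u\|^2,1)/\sqrt m$. Summing along the martingale gives
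\[
\E\|S_m\|\ge\E\varphi(S_m)-\varphi(0)\ge\frac c{\sqrt m}\sum_{j=1}^m\Pr\big(E_j\cap\{\|S_{j-1}\|\le\sqrt m\}\big).
\]
If $\E\|S_m\|\ge\sqrt m/4$, there is nothing to prove. Otherwise $\E\|S_{j-1}\|\le\sqrt m/4$ for every $j$. By Markov's inequality each probability in the sum is then at least $1/4$, which proves (b).

\section{Proof of Theorem~\ref{th:escape}}\label{ap:escape}
We condition on $\F_i$ and relabel time $i$ as $0$. Thus $x_0\in\cH$ is fixed and $D_0\le\sqrt\mu$. For a random vector $Y$, write $\|Y\|_\alpha=(\E\|Y\|^\alpha)^{1/\alpha}$.

We take $c_0\le1$, and the constants $c,C$ below do not depend on $c_0$. Since $(\alpha-q/2)/(\alpha+q/2)\le1/3$, condition~\eqref{eq:local} implies $\tau\ge\mu^{1/3}$. Define
\[
t=-\lambda_{\min}(\nabla^2J(x_0))\in[\tau,\delta],\qquad B=I-\mu\nabla^2J(x_0),\qquad b=1+\mu t,\qquad\beta=\sqrt b.
\]
For small $\mu$ we have $0\prec B\preceq bI$ and $\sum_{l\ge1}\beta^{-l}\le3/(\mu t)$. Also $\beta^{-h}\le e^{-\mu\tau h/4}\le\mu$. Next define
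\[
\theta=\Big(\frac{\sigma_\ell}{10\sigma}\Big)^4,\qquad r=\frac\theta{\rho\mu h},\qquad r_0=\mu(\mu t)^{-1/2},\qquad r_1=\mu(\mu t)^{-1/\alpha}.
\]
These satisfy $c\tau/\Lambda\le r\le\tau/\Lambda$, $\mu\le r_0\le r_1$ and $r_0\le\mu^{1/3}$. Let
\[
\cE=\Big\{\max_{j\le h}\|x_j-x_0\|\le r\Big\},\qquad\gamma=1-\Pr(\cE).
\]
Steps 1--4 prove that
\begin{equation}\label{eq:exit}
\gamma\ge c(\mu\tau)^{q/2-1}.
\end{equation}
Since $q\ge2$, we may assume in these steps that $\gamma\le1/4$.

Write $u_j=s_j+d_{j-1}$, so that $x_j=x_{j-1}-\mu\nabla J(x_{j-1})-\mu u_j$. By~\eqref{eq:agree},
\begin{equation}\label{eq:dsum}
\Big\|\,\mu\sum_{l=1}^h\beta^{-l}\|d_{l-1}\|\,\Big\|_\alpha\le C\Big(\mu D_0+\frac\mu t\Big)\le Cr_0^2.
\end{equation}
Together with Lemma~\ref{lem:mart}(a), this shows that for any deterministic matrices $K_l$ of norm at most $2$,
\begin{equation}\label{eq:usum}
\Big\|\mu\sum_{l=1}^h\beta^{-l}K_lu_l\Big\|_\alpha\le Cr_1.
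\end{equation}

\emph{Step 1: Trajectories in $\cE$ stay close to one another.}
Let $\widehat B=B/\beta$. Let $Q$ be its spectral projector for the eigenvalues in $(0,1]$, and let $Q^\perp=I-Q$. Set
\[
\Gamma_{jl}=\widehat B^{\,j-l}Q\quad(l\le j),\qquad\Gamma_{jl}=-\widehat B^{\,j-l}Q^\perp\quad(l>j),
\]
so that $\|\Gamma_{jl}\|\le1$. Suppose $\zeta_0=0$ and $\zeta_j=\widehat B\zeta_{j-1}+f_j$. Solving forward on the range of $Q$ and backward on the range of $Q^\perp$ gives
\begin{equation}\label{eq:green}
\zeta_j=\widehat B^{\,j-h}Q^\perp\zeta_h+\sum_{l=1}^h\Gamma_{jl}f_l,\qquad0\le j\le h.
\end{equation}
Define
\[
Y_j=\mu\sum_{l=1}^h\beta^{-l}\Gamma_{jl}u_l,\qquad Z=\Big(\frac1h\sum_{j=0}^{h-1}\|Y_j\|^\alpha\Big)^{1/\alpha}.
\]
By~\eqref{eq:usum}, $\|Z\|_\alpha\le Cr_1$. Since $\Pr(\cE)\ge3/4$, some outcome in $\cE$ has $Z\le Cr_1$. Fix one such outcome, and denote its values by $x_j',u_j',Y_j',Z'$. From now on the primed quantities are deterministic.

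For any outcome in $\cE$, let $e_j=x_j-x_j'$ and $\zeta_j=\beta^{-j}e_j$. Then $e_0=0$ and $\|e_j\|\le2r$. Both trajectories lie in the ball of radius $r$ around $x_0$, so the mean-value theorem gives
\[
e_j=(B+F_j)e_{j-1}-\mu(u_j-u_j'),\qquad\|F_j\|\le\mu\rho r=\theta/h.
\]
Apply~\eqref{eq:green} with $f_l=\beta^{-1}F_l\zeta_{l-1}-\mu\beta^{-l}(u_l-u_l')$. We obtain
\[
\|\zeta_j\|\le2r\mu+\|Y_j\|+\|Y_j'\|+\frac\theta h\sum_{l=0}^{h-1}\|\zeta_l\|.
\]
Take the power mean of order $\alpha$ over $j<h$. The last term can be absorbed into the left side, since $\theta\le1/2$. Hence, on $\cE$,
\begin{equation}\label{eq:close}
\frac1h\sum_{j=0}^{h-1}\|\zeta_j\|^\alpha\le C(Z+r_1)^\alpha.
\end{equation}

\emph{Step 2: A discounted sum of the noise is nearly constant on $\cE$.}
We now linearize along the fixed trajectory. Let $B_j=I-\mu\nabla^2J(x_j')$, so that $\|B_j-B\|\le\theta/h$. Let $P$ be the spectral projector of $B$ for the interval $[b-\sqrt\theta/h,\,b]$. Define deterministic matrices by
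\[
L_h=P,\qquad L_{j-1}=L_jB_{j-1}/b.
\]
Since $\|B/b\|\le1$, we have $\|L_j-P(B/b)^{h-j}\|\le e^\theta-1$. By the choice of $P$, we have $\|P(B/b)^{h-j}-P\|\le\sqrt\theta$. Therefore
\begin{equation}\label{eq:adjoint}
\|L_j-P\|\le3\sqrt\theta,\qquad\|L_j\|\le2.
\end{equation}
Put
\[
X=\mu\sum_{j=1}^hb^{-j}L_ju_j,\qquad X'=\mu\sum_{j=1}^hb^{-j}L_ju_j'.
\]
By Taylor's theorem,
\[
e_j=B_{j-1}e_{j-1}-\mu(u_j-u_j')+\mu R_j,\qquad\|R_j\|\le\frac\rho2\|e_{j-1}\|^2.
\]
Multiply by $b^{-j}L_j$ and sum over $j$. The sum telescopes to
\[
X-X'=-b^{-h}Pe_h+\mu\sum_{j=1}^hb^{-j}L_jR_j.
\]
On $\cE$ we have $b^{-j}\|e_j\|^2=\|\zeta_j\|^2\le(2r)^{2-\alpha}\|\zeta_j\|^\alpha$. Using $\mu\rho h=\theta/r$ and~\eqref{eq:close}, we find that on $\cE$,
\[
\|X-X'\|\le2\mu^2+Cr^{1-\alpha}(Z+r_1)^\alpha.
\]
Moreover, by~\eqref{eq:local},
\[
\frac{r^{1-\alpha}r_1^\alpha}{r_0}=\Big(\frac\mu r\Big)^{\alpha-1}(\mu t)^{-1/2}\le C\Big[\Big(\frac{\Lambda\mu}\tau\Big)^\alpha(\mu\tau)^{-q/2}\Big]^{1/q}\le Cc_0^{1/q}.
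\]
Taking expectations gives
\begin{equation}\label{eq:onE}
\E\big[\|X-X'\|\one_{\cE}\big]\le C(\mu+c_0^{1/q})\,r_0.
\end{equation}

\emph{Step 3: The same sum must fluctuate.}
Let $S=\mu\sum_{j=1}^hb^{-j}L_js_j$. For $1\le j\le h$, consider the event
\[
E_j=\{\|x_{j-1}-x_0\|\le r,\ D_{j-1}\le r\}.
\]
By~\eqref{eq:agree}, $\Pr(E_j)\ge3/4-C\sqrt\mu/r$. This is at least $1/2$ for small $\mu$, because $r\ge c\mu^{1/3}/\Lambda$. For small $\mu$ we also have $2r\le r_*\tau$. Assumption~\ref{as:excite} therefore applies on $E_j$ and supplies a bottom eigenvector $v$ of $\nabla^2J(x_{j-1})$.

The Hessians at $x_{j-1}$ and $x_0$ differ by at most $\rho r$, so $v^\T(bI-B)v\le2\mu\rho r=2\theta/h$. Since $bI-B\succeq(\sqrt\theta/h)(I-P)$, it follows that $\|(I-P)v\|^2\le2\sqrt\theta$. Together with~\eqref{eq:adjoint}, this gives
\[
\|L_js_j\|\ge|v^\T L_js_j|\ge|v^\T s_j|-5\theta^{1/4}\|s_j\|.
\]
By the choice of $\theta$, we conclude that $\E[\|L_js_j\|\mid\F_{j-1}]\ge\sigma_\ell/2$ on $E_j$.

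Let $m=\lceil1/(\mu t)\rceil\le h$. For $j\le m$ we have $b^{-j}\ge e^{-2}$, so Lemma~\ref{lem:mart}(b) applies to $\xi_j=b^{-j}L_js_j$, $j\le m$. Adding the remaining martingale differences cannot decrease the expected norm. Thus $\E\|S\|\ge c\mu\sqrt m\ge cr_0$.

Since $\E S=0$ and $X'$ is deterministic, $\|X'\|\le\E\|S-X'\|$, and so $\E\|S\|\le2\E\|S-X'\|$. By~\eqref{eq:dsum}, $\E\|X-S\|\le Cr_0^2$. For small $\mu$ we obtain
\begin{equation}\label{eq:fluct}
\E\|X-X'\|\ge cr_0.
\end{equation}

\emph{Step 4: The probability of leaving.}
Choose $c_0$ and $\mu_0$ so that the right side of~\eqref{eq:onE} is at most half that of~\eqref{eq:fluct}. By~\eqref{eq:usum}, $\|X\|_\alpha\le Cr_1$. Furthermore,
\[
\tfrac34\|X'\|\le\E\|X\|+\E[\|X-X'\|\one_{\cE}]\le Cr_1.
\]
H\"older's inequality now gives
\[
cr_0\le\E\big[\|X-X'\|\one_{\cE^c}\big]\le\|X-X'\|_\alpha\,\gamma^{1/q}\le Cr_1\gamma^{1/q}.
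\]
Hence $\gamma\ge c(r_0/r_1)^q=c(\mu t)^{q/2-1}$. Since $t\ge\tau$ and $q\ge2$, this proves~\eqref{eq:exit}.

\emph{Step 5: Leaving produces descent.}
Let $\mathcal N$ be the event $\{\max_{j\le h}\|\mu\sum_{l\le j}u_l\|>r/2\}$. We bound the noise terms by Doob's inequality and Lemma~\ref{lem:mart}(a), and the terms $d_l$ by~\eqref{eq:agree}. This gives
\[
\Pr(\mathcal N)\le Cr^{-\alpha}\big(h\mu^\alpha+(\mu^2h)^\alpha\big).
\]
For small $\mu$ we have $\mu^\alpha h^{\alpha-1}\le(\mu^2h)^{\alpha-1}\le1$, so the second term in the bracket is at most the first. By~\eqref{eq:local},
\[
\Pr(\mathcal N)\le\frac{C\Lambda^3(\mu/\tau)^\alpha}{\mu\tau}\le Cc_0(\mu\tau)^{q/2-1}.
\]
After decreasing $c_0$, \eqref{eq:exit} shows that $\cE^c\setminus\mathcal N$ has probability at least $c(\mu\tau)^{q/2-1}$.

On this event, let $j^*\le h$ be the first time at which $\|x_j-x_0\|>r$. Then $\mu\sum_{j<j^*}\|\nabla J(x_j)\|\ge r/2$. By the Cauchy--Schwarz inequality,
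\[
\sum_{j<j^*}\mu\|\nabla J(x_j)\|^2\ge\frac{r^2}{4\mu h}\ge c\,\frac{\tau^3}{\Lambda^3}.
\]
All points in this sum lie within $r\le1$ of $x_0$. Multiplying by the probability of the event, and by $1/h\ge c\mu\tau/\Lambda$, gives~\eqref{eq:escape}.

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:old}}\label{ap:main}
\emph{Theorem~\ref{th:main}.} In this proof, constants may also depend on $\pi$ and $T$, but not on $C_\star$. For large $C_\star$, the inequalities $C_\star n_{\cH}\le n\le T\mu^{-\alpha}$ imply~\eqref{eq:local}, because $\tau^{-\alpha}\le\tau^{-3}$. They also imply $n\ge h\ge1/\mu$.

By~\eqref{eq:level}, there is a constant $L$ such that
\begin{equation}\label{eq:b1}
\Pr\{\bar J(x_i)>L\}\le\pi/4\qquad\text{for all }i<n.
\end{equation}
By~\eqref{eq:agree} and Markov's inequality, for small $\mu$,
\begin{equation}\label{eq:b2}
\frac1n\sum_{i<n}\Pr\{D_i>\sqrt\mu\}\le\frac{C(1/n+\mu)}{\sqrt\mu}\le\pi/4.
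\end{equation}
Let $L'=L+1+\delta/2$ and $V_j=\mu\|\nabla J(x_j)\|^2\one\{\bar J(x_j)\le L'\}$. By~\eqref{eq:budget}, $\sum_{j<2n}\E V_j\le C$. It follows that
\begin{equation}\label{eq:b3}
\frac1n\sum_{i<n}\Pr\{x_i\in\cG,\ \bar J(x_i)\le L\}\le\frac C{n\mu\epsilon^2}.
\end{equation}
Now let $A_i=\{x_i\in\cH,\ \bar J(x_i)\le L,\ D_i\le\sqrt\mu\}\in\F_i$. On $A_i$ we have $\|\nabla J(x_i)\|\le1$, so every point within distance $1$ of $x_i$ satisfies $\bar J\le L'$. Theorem~\ref{th:escape} therefore gives
\[
\frac c{n_{\cH}}\Pr(A_i)\le\frac1h\sum_{j=i}^{i+h-1}\E V_j.
\]
Sum over $i<n$. Each index $j<2n$ occurs at most $h$ times, so
\begin{equation}\label{eq:b4}
\frac1n\sum_{i<n}\Pr(A_i)\le\frac{Cn_{\cH}}n.
\end{equation}
For large $C_\star$, the right sides of~\eqref{eq:b3} and~\eqref{eq:b4} are at most $\pi/4$. The events in~\eqref{eq:b1}--\eqref{eq:b4} cover the complement of the event in~\eqref{eq:main}, which proves the theorem.

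\emph{Corollary~\ref{cor:old}.} Let $\Delta_0=J(x_0)-J^o$. If $\Delta_0=0$, then $x_0\in\cM$. Otherwise take $n=\lceil\Delta_0/(\mu^2c_2)\rceil$. With $g_i=\nabla J(x_i)$, recursion~\eqref{eq:centroid} gives, for small $\mu$,
\begin{align*}
\E[J(x_{i+1})\mid\F_i]&\le J(x_i)-\mu g_i^\T(g_i+d_i)+\frac{\delta\mu^2}2\|g_i+d_i\|^2+\mu^2c_2\\
&\le J(x_i)-\mu(1-\sqrt\mu)\|g_i\|^2+\sqrt\mu\,\|d_i\|^2+\mu^2c_2.
\end{align*}
By~\eqref{eq:agree}, $\sum_{i<n}\E\|d_i\|^2\le C$. Summing over $i$ yields $\frac1n\sum_{i<n}\E\|g_i\|^2\le(2+o(1))\mu c_2$ as $\mu\to0$. Since $\epsilon^2\ge2\mu c_2(1+1/\pi)$, Markov's inequality gives
\[
\frac1n\sum_{i<n}\Pr\{x_i\in\cG\}\le\frac\pi{1+\pi}+o(1).
\]
Bounds~\eqref{eq:b1}, \eqref{eq:b2} and~\eqref{eq:b4} used only $C_\star n_{\cH}\le n\le T\mu^{-2}$. Here $n_{\cH}=\Lambda^4/(\mu\tau^4)$, so this condition holds under the stated restriction on $\tau$, with $T=1+\Delta_0/c_2$. Applying the three bounds with $\pi^2/2$ in place of $\pi$ gives $\frac1n\sum_{i<n}\Pr\{x_i\in\cH\}\le\pi^2/2$. Since $\pi/(1+\pi)+\pi^2/2<\pi$, some index $i^o\le n-1$ has the required property.

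\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
If $\mu>1/2$, take $J=\psi$, $x_0=0$ and the symmetric noise $\pm4\lceil\mu\rceil/\mu$, whose magnitude lies in $[4,8]$. Every iterate is then a multiple of $4$, where $J''=-1$. Assume from now on that $\mu\le1/2$.

\emph{Parameters.} Set
\[
t=\max\{\tau,\mu^{1/(2q-1)}\}\le1,\qquad W=\frac{(\mu t)^{1/q}}t,\qquad\nu=t^3(\mu t)^{q/2}.
\]
Since $\mu\le t^{2q-1}$, we have $W\le t$. We claim that
\begin{equation}\label{eq:supply}
\nu\le\max\{\mu^\alpha,1/n\}.
\end{equation}
If $t>\tau$, then $\nu=t^{q^2+3}$ and $\mu^\alpha=t^{\alpha(2q-1)}$. The claim holds because $\alpha(2q-1)=2q+1+\frac1{q-1}\le q^2+3$.

Suppose $t=\tau$. In case (i), $\nu\le1/n$. In case (ii), $\nu=(\mu^\alpha)^\vartheta(\tau^\kappa)^{1-\vartheta}$ with $\vartheta=q/(2\alpha)\in(0,1)$, and $\tau^\kappa\le1/n$. In case (iii), $q/2\ge\alpha$, so $\nu\le\mu^\alpha$. This proves~\eqref{eq:supply}.

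\emph{The cost.} Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Let $f(u)=\int_{|u|}^\infty y\chi(y)\,dy$. Then $f$ is smooth, nonnegative and compactly supported, and $f'(u)=-u\chi(u)$. Also $f''\ge-1$, with equality on $[-1,1]$.

Let $K=\lceil K_0t^{-3}\rceil$, where $K_0\ge1$ will depend only on $\alpha$ and $\eta$. The variables form blocks $a=0,\dots,n$. Block $a$ consists of a \emph{gate} $y_a$ and coordinates $u_{a,1},\dots,u_{a,K}$. Define
\[
J=\sum_{a=0}^n\big(1-\chi(y_a)\big)\sum_{m=1}^Kt^3f(u_{a,m}/t).
\]
The inner sum is at most $CKt^3$, and its gradient has norm at most $Ct^2\sqrt K$. Its second and third derivatives are diagonal, with norms at most $Ct$ and $C$. Different blocks use disjoint variables. Hence $J\ge0$ has a Lipschitz gradient and Hessian, with constants depending only on $K_0$. Start with $y_0=3$ and all other variables zero, so that $J(x_0)\le CK_0$.

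\emph{The noise.} Call $u_{a,m}$ \emph{live} if $|y_a|=3$ and $|u_{a,m}|\le W$. The direction of a live coordinate is an eigenvector of the Hessian with eigenvalue $-t$. Call a point \emph{regular} if it has a live coordinate and $\lambda_{\min}(\nabla^2J)=-t$.

Let $\omega$ be a uniform random sign. At a point that is not regular, the noise is $\omega$ times a measurably chosen bottom unit eigenvector. At a regular point, the noise has two independent components.
\begin{itemize}
\item The first gate equal to zero, if there is one, receives noise $3/\mu$ or $-3/\mu$, each with probability $\mu^\alpha/2$, and zero otherwise. We say that it \emph{opens} when this noise is nonzero.
\item The first live coordinate in lexicographic order is called \emph{active}. If its value is $\xi$, it receives
\begin{equation}\label{eq:trap}
\omega+2t\xi-\sgn(\xi)\,(t|\xi|)^{1-q}z,
\end{equation}
where $z$ is an independent Bernoulli variable of mean $2(t|\xi|)^q\le2\mu t\le1$. The last term is zero when $\xi=0$.
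\end{itemize}
Both components have mean zero. Since $\alpha(q-1)=q$, the last term of~\eqref{eq:trap} has moment of order $\alpha$ at most $2$. Assumption~\ref{as:noise} thus holds with $\sigma=8$. By Jensen's inequality, \eqref{eq:trap} has expected absolute value at least $1$. Assumption~\ref{as:excite} therefore holds at every point, with $\sigma_\ell=r_*=1$.

Suppose all gates lie in $\{0,\pm3\}$ and a live coordinate exists. Then the Hessian is diagonal with smallest entry $-t$, so the point is regular. The gates have zero gradient and remain in $\{0,\pm3\}$. Coordinates that have not yet been active remain at zero. A coordinate that has left $[-W,W]$ receives no noise, and its magnitude does not decrease. It therefore suffices to show that, with probability $1-\eta$, a live coordinate exists at every time $i\le n$.

\emph{Lifetime of a coordinate.} Each active coordinate starts at zero and remains active until it leaves $[-W,W]$. We may draw these lifetimes in advance as an i.i.d.\ sequence. Until it leaves or $z=1$ occurs, the active coordinate agrees with the linear recursion
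\[
\bar\xi_j=(1-\mu t)\bar\xi_{j-1}-\mu\omega_j,\qquad\bar\xi_0=0.
\]
By Khintchine's inequality and $q\ge2$,
\begin{equation}\label{eq:khin}
\E|\bar\xi_j|^q\le C\min\{\mu/t,\ \mu^2j\}^{q/2}\le C(\mu/t)^{q/2}\min\{1,\mu tj\}.
\end{equation}
The probability that $z=1$ occurs within the first $m$ steps is therefore at most
$\sum_{j<m}2t^q\E|\bar\xi_j|^q\le Cm(\mu t)^{q/2}$.

To bound $\max_{j\le m}|\bar\xi_j|$, divide $\{1,\dots,m\}$ into at most $C\max\{1,\mu tm\}$ intervals of length at most $1/(\mu t)$. The process $(1-\mu t)^{-j}\bar\xi_j$ is a martingale, and its weights vary by a factor of at most $4$ on each interval. Doob's inequality, \eqref{eq:khin} and $(tW)^q=\mu t$ give
\[
\Pr\Big\{\max_{j\le m}|\bar\xi_j|>W\Big\}\le\frac{C\mu tm\,(\mu/t)^{q/2}}{W^q}=Cm(\mu t)^{q/2}.
\]
Thus a lifetime is at most $m$ with probability at most $C_1m(\mu t)^{q/2}$, where $C_1$ depends only on $\alpha$. In particular, it exceeds $m_0=(\mu t)^{-q/2}/(2C_1)$ with probability at least $1/2$.

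\emph{Live coordinates do not run out.} Let $\Sigma_a$ be the sum of the first $aK$ lifetimes, and put $K_1=K_0/(8C_1)$. By Hoeffding's inequality, $\Pr\{\Sigma_a<aKm_0/4\}\le e^{-aK/8}$. Choose $K_0$ so large that $\sum_{a\ge1}e^{-aK_0/8}\le\eta/2$ and $K_1\ge2/\eta$. With probability at least $1-\eta/2$,
\begin{equation}\label{eq:last}
\Sigma_a\ge aK_1/\nu\qquad\text{for all }a\ge1.
\end{equation}
If $\nu\le1/n$, then $\Sigma_1>n$ on this event, and block $0$ alone suffices.

Otherwise $\nu\le\mu^\alpha$, by~\eqref{eq:supply}. Draw the waiting times of the gates in advance as well. Gate $a$ is then due to open at a time $T_a$ that is a sum of $a$ independent geometric variables of mean $\mu^{-\alpha}$. The averages $T_a/a$ form a nonnegative reverse martingale, so
\[
\Pr\Big\{\sup_aT_a/a>K_1\mu^{-\alpha}\Big\}\le1/K_1\le\eta/2.
\]
Together with~\eqref{eq:last}, this shows that, with probability at least $1-\eta$, we have $T_a\le\Sigma_a$ for all $1\le a\le n$. Each block then opens by the time the preceding blocks are used up. A live coordinate exists at every time $i<\Sigma_{n+1}$, and $\Sigma_{n+1}\ge n+1$. At all these times $\lambda_{\min}(\nabla^2J(x_i))=-t\le-\tau$, as claimed.

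\end{document}
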